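\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Symmetry Coefficient and the Exact Rate of\\ Nesterov Acceleration in Bregman Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetry coefficient $\alpha(h)$ of a reference function $h$ was introduced to enlarge the step size of the Bregman gradient method, which gains at most a factor of two. We show that for the Bregman version of Nesterov's method it determines the exponent of the worst-case rate. Given $\alpha\in(0,1)$, let $p\in(1,2)$ solve $\alpha(|\cdot|^p)=\alpha$. For every $h$ with $\alpha(h)\ge\alpha$, the method solves relatively smooth convex problems at the rate $O(N^{-2(p-1)})$. The constant is independent of the dimension, and no triangle scaling, strong convexity or bounded domain is assumed. This improves on $O(1/N)$ when $\alpha$ exceeds $\alpha(|\cdot|^3)=(1+\sqrt3-\sqrt2\sqrt[4]{3})/2\approx0.435$. We prove that both the exponent and the threshold are exact, whatever the step size, for all predetermined momentum schedules of the usual order $1/k$. Finally, no Bregman first-order method has a worst-case rate better than $N^{-p}$ on this class.
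\end{abstract}

\section{Introduction}

Consider the minimization of $F=f+\psi$ over $\R^n$, where $\psi$ is proper, closed and convex, $f$ is convex and differentiable, and $Lh-f$ is convex for a Legendre function $h$. Under this \emph{relative smoothness} assumption, the Bregman gradient method, or NoLips, has error $O(LD_h(x^\star,x_0)/N)$ after $N$ steps \cite{BDX,BBT,LFN}. Whether it can be accelerated was asked in \cite{BBT,LFN}. The natural candidate is Algorithm~\ref{alg}, the Bregman form \cite{AT,Tseng,HRX} of Nesterov's method \cite{Nes83}.

\begin{algorithm}[h]
\caption{Accelerated Bregman proximal gradient method}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $x_0=z_0\in\dom\psi$, weights $a_0,a_1,\ldots>0$, and $A_0=0$
\For{$k=0,1,\dots$}
\State $A_{k+1}=A_k+a_k$, \quad $\theta_k=a_k/A_{k+1}$, \quad $y_k=(1-\theta_k)x_k+\theta_kz_k$
\State $z_{k+1}=\argmin_z\{a_k\ip{\nabla f(y_k)}{z}+a_k\psi(z)+D_h(z,z_k)\}$
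\State $x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Some assumption on $h$ is needed, since the rate $1/N$ is optimal for general $h$ \cite{DTAB}, and even for the entropy \cite{AO}. Hanzely, Richt\'arik and Xiao \cite{HRX} obtain faster rates from a triangle scaling inequality, which already fails for $|\cdot|^p$ when $p\ne2$, or from gain factors observed during the run. Recent accelerated schemes \cite{Chen,Scieur,YTT} also depend on additional conditions or on quantities measured along the iterates.

The symmetry coefficient $\alpha(h)$ is a much simpler invariant. It appears in the step size bound $(1+\alpha(h))/L$ of NoLips \cite{BBT}. Nilsson and Giselsson \cite{NG} gave calculus rules for it and computed the function
\[
\alpha_p:=\alpha(|\cdot|^p).
\]
We show that this function governs Algorithm~\ref{alg} for \emph{all} reference functions. Every number in $(0,1)$ equals $\alpha_p$ for a unique $p\in(1,2)$, and we write $q=p/(p-1)$. Our \textbf{main contributions} are the following.

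\begin{enumerate}[label={\bfseries C\arabic*}]
\item\label{C1} Theorem~\ref{thm:growth} shows that power functions are extremal. If $\alpha(h)\ge\alpha_p$, then $D_h$ grows along every ray with exponents between $p$ and $q$.
\item\label{C2} Theorem~\ref{thm:upper} shows that if $\alpha(h)\ge\alpha_p$, then Algorithm~\ref{alg} with $\theta_k=2/(k+2)$ and a suitable step size has error $O(LD_h(x^\star,x_0)/N^{2(p-1)})$. The constant depends only on $p$.
\item\label{C3} Theorem~\ref{thm:tight} gives a matching lower bound for all $p\in(3/2,2)$. Consequently, the condition $\alpha(h)\ge\alpha$ guarantees a polynomial acceleration of Algorithm~\ref{alg} if and only if
\[
\alpha>\alpha_\star:=\alpha(|\cdot|^3)=\frac{1+\sqrt3-\sqrt2\sqrt[4]{3}}{2}.
\]
\item\label{C4} Proposition~\ref{prp:all} shows that no Bregman first-order method improves on $N^{-p}$. Relative to the Euclidean exponent $2$, Algorithm~\ref{alg} therefore loses at most twice what every method must lose.
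\end{enumerate}

The lower bound in \ref{C3} concerns Algorithm~\ref{alg} with predetermined weights that are \emph{$\gamma$-regular} for a fixed $\gamma\ge1$, meaning that
\begin{equation}\label{eq:regular}
\frac1{k+1}\le\theta_k\le\frac{\gamma}{k+\gamma}\quad\text{for all }k\ge0.
\end{equation}
This covers Nesterov's schedule and all weights $a_k=\eta(k+1)^r$ with $r\ge0$. The scale of the weights, which is the step size, is unrestricted and may depend on $N$. We do not determine the optimal exponent over all methods. Our results place it between $\max\{1,2(p-1)\}$ and $p$.

The exponent $2(p-1)=p+p/q-1$ is familiar from normed spaces. It is the rate of Nemirovskii and Nesterov \cite{NN} for H\"older smooth objectives with a uniformly convex prox-function, see also \cite{GN,AGJ}. The last step of our upper bound is their balancing argument. What is new in \ref{C2} is that both exponents come from $\alpha(h)$ alone, without a norm. The lower bounds of \cite{GN} do not give \ref{C3}, because here a single function $h$ with a prescribed symmetry coefficient must both dominate $f$ and define the steps.

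The condition $\alpha(h)>0$ is known in Monge--Amp\`ere theory as a form of the engulfing property, where it is used to derive the weaker exponents $1+\alpha$ and $1+1/\alpha$ \cite{FM}. Sufficient conditions are given in \cite{Kin}. An analogue of \ref{C1} for quasisymmetric maps of the line goes back to Hayman and Hinkkanen, see \cite{Hin}.

\subsection{Outline}

Section~\ref{sec:pre} collects the facts we need from \cite{NG} and an interpolation lemma. Section~\ref{sec:growth} proves \ref{C1} and deduces a substitute for triangle scaling. Section~\ref{sec:upper} proves \ref{C2} and \ref{C4}. Section~\ref{sec:tight} proves \ref{C3}, by constructing a reference function that is highly curved along the points $y_k$ but acts as a quadratic at the points $z_k$.

\subsection{Notation and Definitions}

We use Legendre functions as in \cite[Section 26]{Roc}. The Bregman distance is $D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$, and $\alpha(h)$ is the infimum of $D_h(x,y)/D_h(y,x)$ over distinct $x,y\in\operatorname{int}\dom h$. We write $D_p$ for the Bregman distance of $\norm{\cdot}_2^p/p$. A differentiable convex function $g:\R^n\to\R$, not necessarily strictly convex, is \emph{$\alpha$-symmetric} if $D_g(x,y)\ge\alpha D_g(y,x)$ for all $x,y$. This property is preserved by nonnegative linear combinations and by precomposition with arbitrary affine maps.

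For a positive definite matrix $M$, let $\norm{x}_M^2=\ip{x}{Mx}$. The upper and lower limits of $(g(x+td)+g(x-td)-2g(x))/t^2$ as $t\downarrow0$ are denoted by $\overline\Delta g(x;d)$ and $\underline\Delta g(x;d)$. By a classical theorem of Schwarz, a continuous $g$ with $\overline\Delta g\ge0$ everywhere is convex.

The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $p$ and, in Section~\ref{sec:tight}, on $\gamma$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Preliminaries}\label{sec:pre}

\begin{prp}[\cite{NG}]\label{prp:NG}
Let $p\in(1,2)$.
\begin{enumerate}[label=(\roman*)]
\item The map $p\mapsto\alpha_p$ is an increasing bijection from $(1,2)$ onto $(0,1)$. Moreover, $\alpha_p=\alpha_q\le p-1$ and $\alpha_{3/2}=\alpha_\star$.
\item $\alpha(\norm{\cdot}_2^p)=\alpha_p$ in every dimension.
\item There are $u_p,u_q\in(0,1)$ such that
\[
D_p(-u_p,1)=\alpha_pD_p(1,-u_p),\qquad D_q(1,-u_q)=\alpha_pD_q(-u_q,1).
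\]
\end{enumerate}
\end{prp}
\begin{proof}
By \cite[Propositions 2.1 and 4.2, Corollary 4.2]{NG}, the number $1/\alpha_p=1/\alpha_q$ is the maximum of $D_q(-u,1)/D_q(1,-u)$ over $u\in[0,1]$, and it is attained at some $u_q\in(0,1)$. Conjugacy gives (iii) with $u_p=u_q^{q-1}$. The same formula shows that $\alpha_p$ is continuous on $(1,2]$. Strict monotonicity, the limit at $p=1$ and the value $\alpha_3$ are in \cite[Corollaries 4.1 and 4.3, Table 1]{NG}. Also, $\alpha_p\le D_p(0,1)/D_p(1,0)=p-1$. Item (ii) is \cite[Theorem 5.1]{NG}.
\end{proof}

\begin{lem}\label{lem:dom}
If $h$ is Legendre and $\alpha(h)\ge\alpha>0$, then $\dom h=\dom h^*=\R^n$.
\end{lem}
\begin{proof}
Let $\varphi(t)=D_h(y+tw,y)$, where $y\in\operatorname{int}\dom h$. As long as $y+tw\in\operatorname{int}\dom h$, we have $D_h(y,y+tw)=t\varphi'(t)-\varphi(t)$, and so
\begin{equation}\label{eq:euler}
t\varphi'(t)\le(1+1/\alpha)\varphi(t).
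\end{equation}
Hence $\varphi'$ stays bounded for bounded $t>0$. By essential smoothness \cite[Lemma 26.2]{Roc}, the ray never meets the boundary of $\dom h$. The same argument applies to $h^*$, since $\alpha(h^*)=\alpha(h)$.
\end{proof}

In particular, such an $h$ is supercoercive and Algorithm~\ref{alg} is well defined. The next lemma is a variant of smooth convex interpolation \cite{THG,Drori}, in which the curvature decays away from the data.

\begin{lem}\label{lem:interp}
Let $B\ge1$. Suppose that finitely many triples $(y_i,g_i,f_i)$ satisfy $\norm{g_i}_{M^{-1}}^2\le B$ and
\begin{equation}\label{eq:interp}
f_k\ge f_i+\ip{g_i}{y_k-y_i}+\tfrac12\norm{g_i-g_k}_{M^{-1}}^2\quad\text{for all }i,k.
\end{equation}
Then there is a differentiable convex function $f$ with $f(y_i)=f_i$, $\nabla f(y_i)=g_i$ and
\[
\overline\Delta f(x;d)\le\frac{3\sqrt B}{1+r(x)}\norm{d}_M^2,
\]
where $r(x)$ is the $\norm{\cdot}_M$-distance from $x$ to the convex hull of the $y_i$.
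\end{lem}
\begin{proof}
Let $H(w)=\max\{\ip gw-\frac12\norm g_{M^{-1}}^2:\norm g_{M^{-1}}^2\le B\}$. This Huber function equals $\frac12\norm w_M^2$ if $\norm w_M\le\sqrt B$, and $\sqrt B\norm w_M-B/2$ otherwise. Put $v_i=y_i-M^{-1}g_i$ and define
\[
f(x)=\min_{\mu}\Big\{\sum_i\mu_i\big(f_i-\tfrac12\norm{g_i}_{M^{-1}}^2\big)+H\Big(x-\sum_i\mu_iv_i\Big)\Big\},
\]
where $\mu$ ranges over probability vectors. Then $f$ is convex and $f(y_k)\le f_k$. Taking $g=g_k$ in the definition of $H$ and using \eqref{eq:interp} gives
\[
f(x)\ge\min_i\big\{f_i+\ip{g_k}{x-y_i}-\tfrac12\norm{g_i-g_k}^2_{M^{-1}}\big\}\ge f_k+\ip{g_k}{x-y_k}.
\]
At each $x$, the function $f$ is touched from above by $H(\cdot-v)$ plus a constant, where $v=\sum_i\mu_iv_i$ for an optimal $\mu$. Thus $f$ is differentiable, it interpolates the data, and
\[
\overline\Delta f(x;d)\le\sqrt B\,\norm d_M^2\big/\max\{\sqrt B,\norm{x-v}_M\}.
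\]
It remains to note that $r(x)\le\norm{x-v}_M+\sqrt B$.
\end{proof}

\section{Power Functions Are Extremal}\label{sec:growth}

In this section, $p\in(1,2)$ and $h$ is a Legendre function with $\alpha(h)\ge\alpha:=\alpha_p$. We test $h$ on the pairs of points that are worst for the power functions. This turns the symmetry condition into a mean value inequality.

\begin{thm}\label{thm:growth}
For all $y,w\in\R^n$ and $t\in\R$,
\[
D_h(y+tw,y)\lesssim\max\{|t|^p,|t|^q\}\,D_h(y+w,y).
\]
The functions $|\cdot|^p$ and $|\cdot|^q$ show that neither exponent can be improved.
\end{thm}
\begin{proof}
Let $\varphi(t)=D_h(y+tw,y)$ and $\bar\varphi(t)=\varphi(t)+\varphi(-t)$. Both are $\alpha$-symmetric, and $g=\bar\varphi'$ is continuous, odd and nondecreasing. For $t>0$ and $u\in(0,1)$,
\[
\frac{D_{\bar\varphi}(-ut,t)}t=(1+u)g(t)-\int_u^1g(st)\,ds,\qquad
\frac{D_{\bar\varphi}(t,-ut)}t=(1+u)g(ut)+\int_u^1g(st)\,ds.
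\]
Symmetry, applied once in each direction, therefore gives
\begin{align}
g(t)&\ge\alpha g(u_pt)+\frac{1+\alpha}{1+u_p}\int_{u_p}^1g(st)\,ds,\label{eq:super}\\
\alpha g(t)&\le g(u_qt)+\frac{1+\alpha}{1+u_q}\int_{u_q}^1g(st)\,ds.\label{eq:sub}
\end{align}
By Proposition~\ref{prp:NG}(iii), \eqref{eq:super} is an equality for $t^{p-1}$ and \eqref{eq:sub} is an equality for $t^{q-1}$.

It follows that $\rho(t)=g(t)/t^{p-1}$ satisfies $\rho(t)\ge\int\rho(st)\,d\mu(s)$, where $\mu$ is a probability measure on $[u_p,1]$ with an atom at $u_p$. Fix $0<t_0\le t$, and let $t_1$ be the smallest minimizer of $\rho$ on $[u_pt_0,t]$. If $t_1\ge t_0$, then $u_pt_1$ would be a minimizer as well. Hence $t_1<t_0$, and $\rho(t)\ge\rho(t_1)\ge g(u_pt_0)/t_0^{p-1}$. Together with the monotonicity of $g$, this yields
\[
g(\theta t)\le(\theta/u_p)^{p-1}g(t)\quad\text{for }\theta\in(0,1].
\]
The same argument with \eqref{eq:sub} and the smallest maximizer of $g(t)/t^{q-1}$ yields $g(Tt)\le(T/u_q)^{q-1}g(t)$ for $T\ge1$. Integrating, we obtain
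\begin{equation}\label{eq:even}
\bar\varphi(st)\lesssim\max\{|s|^p,|s|^q\}\,\bar\varphi(t)\quad\text{for all }s,t\in\R.
\end{equation}

It remains to show that $\bar\varphi(1)\lesssim\varphi(1)$. Let $\beta=\alpha/2$. The inequalities $D_\varphi(-\beta,1)\ge\alpha D_\varphi(1,-\beta)$ and $\varphi(-\beta)\le\beta|\varphi'(-\beta)|$ imply
\[
(1+\beta)\varphi'(1)\ge\alpha(1+\beta)|\varphi'(-\beta)|-(1+\alpha)\varphi(-\beta)\ge\beta|\varphi'(-\beta)|\ge\varphi(-\beta).
\]
By \eqref{eq:euler}, we get $\bar\varphi(\beta)\lesssim\varphi(1)$. Finally, $\bar\varphi(1)\lesssim\bar\varphi(\beta)$ by \eqref{eq:even}.
\end{proof}

Theorem~\ref{thm:growth} compares distances with the same base point. Algorithm~\ref{alg} requires a comparison between two base points.

\begin{prp}\label{prp:scaling}
Suppose that $D_h(\cdot,u)\le R$ at the points $y$, $z$ and $z'$. Then, for all $\theta\in[0,1]$,
\[
D_h(y+\theta(z'-z),y)\lesssim\theta^p\,D_h(z',z)^{p-1}R^{2-p}.
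\]
\end{prp}
\begin{proof}
For any $a,b,c\in\R^n$ and $\bar a=2c-a$, we have the identity
\[
D_h(a,b)+D_h(\bar a,b)=D_h(a,c)+D_h(\bar a,c)+2D_h(c,b).
\]
Theorem~\ref{thm:growth} with $t=-1$ thus gives
\begin{equation}\label{eq:triangle}
D_h(a,b)\lesssim D_h(a,c)+D_h(c,b).
\end{equation}
By symmetry, the order of the arguments in \eqref{eq:triangle} only affects the constant.

We may assume that $d=D_h(z',z)>0$. By \eqref{eq:triangle}, $d\le CR$ for a constant $C$. Let $T=(CR/d)^{1/q}\ge1$ and $w=T(z'-z)$. Theorem~\ref{thm:growth} gives $D_h(z+w,z)\lesssim R$, and hence $D_h(z+w,u)\lesssim R$. The point $y+w$ is the average of
\[
u+3(y-u),\qquad u+3(z+w-u),\qquad u-3(z-u).
\]
By convexity and Theorem~\ref{thm:growth}, $D_h(y+w,u)\lesssim R$, and hence $D_h(y+w,y)\lesssim R$. A last application of the theorem gives $D_h(y+\theta(z'-z),y)\lesssim(\theta/T)^pR$. This is the claim, since $p/q=p-1$.
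\end{proof}

\section{Acceleration from the Symmetry Coefficient}\label{sec:upper}

\begin{thm}\label{thm:upper}
For each $p\in(1,2)$ there is a constant $C_p$ with the following property. Let $h$ be Legendre with $\alpha(h)\ge\alpha_p$, let $f$ and $Lh-f$ be convex, and let $x^\star$ minimize $F=f+\psi$. If
\begin{equation}\label{eq:step}
\sum_{k=0}^{N-1}\big(C_pLA_{k+1}\theta_k^p\big)^{1/(2-p)}\le\frac12,
\end{equation}
then Algorithm~\ref{alg} satisfies $F(x_N)-F(x^\star)\le2D_h(x^\star,x_0)/A_N$. In particular, the weights $a_k=\eta(k+1)$ with $\eta=(N(N+1))^{p-2}/(2C_pL)$ give
\[
F(x_N)-F(x^\star)\le\frac{8C_pL\,D_h(x^\star,x_0)}{N^{2(p-1)}}.
\]
\end{thm}
\begin{proof}
Let $F_k=f(y_k)+\ip{\nabla f(y_k)}{\cdot-y_k}+\psi\le F$. Relative smoothness, convexity and the optimality condition for $z_{k+1}$ give the standard inequalities
\begin{align*}
A_{k+1}F(x_{k+1})&\le A_kF(x_k)+a_kF_k(z_{k+1})+LA_{k+1}D_h(x_{k+1},y_k),\\
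a_kF_k(z_{k+1})&\le a_kF(x^\star)+D_h(x^\star,z_k)-D_h(x^\star,z_{k+1})-D_h(z_{k+1},z_k).
\end{align*}
With $E_k=A_k(F(x_k)-F(x^\star))+D_h(x^\star,z_k)$ and $d_k=D_h(z_{k+1},z_k)$, they imply
\[
E_{k+1}\le E_k+LA_{k+1}D_h(x_{k+1},y_k)-d_k.
\]
Let $R=\max_{k\le N}E_k$. Then $D_h(\cdot,x^\star)\le R/\alpha_p$ on the convex hull of $z_0,\dots,z_N$, which contains $y_0,\dots,y_{N-1}$. Since $x_{k+1}=y_k+\theta_k(z_{k+1}-z_k)$, Proposition~\ref{prp:scaling} provides $C_p$ such that
\[
LA_{k+1}D_h(x_{k+1},y_k)\le C_pLA_{k+1}\theta_k^p\,d_k^{p-1}R^{2-p}\le d_k+\big(C_pLA_{k+1}\theta_k^p\big)^{1/(2-p)}R,
\]
where the last step is Young's inequality. Summing and using \eqref{eq:step} gives $R\le E_0+R/2$. Hence $E_N\le2E_0=2D_h(x^\star,x_0)$.

For the stated weights, $\theta_k=2/(k+2)$ and $A_{k+1}\theta_k^p\le2\eta(k+1)^{2-p}$. Thus \eqref{eq:step} holds, and $A_N=(N(N+1))^{p-1}/(4C_pL)$.
\end{proof}

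\begin{rem}
The exponent $2(p-1)$ is at least $2\alpha_p$, so it tends to Nesterov's exponent as the symmetry becomes perfect. If $N$ is not known in advance, then $a_k=c(k+1)^{2p-3}/(L\log(k+2))$ satisfies \eqref{eq:step} for all $N$ when $c$ is small. This costs a factor $\log N$ in the rate.
\end{rem}

Some loss in the exponent is unavoidable. As in \cite[Definition 4]{DTAB}, a \emph{Bregman first-order method} forms its queries and its output from $x_0$ by linear combinations and by evaluations of $\nabla f$, $\nabla h$ and $\nabla h^*$. The following example adapts Nesterov's chain function \cite{NesBook}.

\begin{prp}\label{prp:all}
Let $p\in(1,2)$ and $N\ge1$. There are a Legendre function $h$ with $\alpha(h)\ge\alpha_p$ and a convex $f$ with $h-f$ convex for which the following holds. Every Bregman first-order method that starts at $x_0=0$ and evaluates $\nabla f$ at most $N$ times returns a point $x$ with $f(x)-f(x^\star)\gtrsim D_h(x^\star,x_0)/N^p>0$.
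\end{prp}
\begin{proof}
Let $n=2N$. Write $x(i)$ for the coordinates of $x\in\R^n$, set $x(n+1)=0$, and define
\[
f(x)=\frac1p\sum_{i=1}^n|x(i)-x(i+1)|^p-x(1),\qquad
h(x)=\frac1p\sum_{i=1}^n\sum_{\pm}|x(i)\pm x(i+1)|^p.
\]
The function $h$ is Legendre, $\alpha_p$-symmetric and even in each coordinate. Therefore $\nabla h$ and $\nabla h^*$ preserve $S_k=\operatorname{span}\{e_1,\dots,e_k\}$, while $\nabla f$ maps $S_k$ into $S_{k+1}$. So the output lies in $S_N$.

In the variables $s_i=x(i)-x(i+1)$ we have $f=\sum_i(|s_i|^p/p-s_i)$. Thus $f\ge-N/q$ on $S_N$, whereas $f(x^\star)=-2N/q$ for $x^\star(i)=n+1-i$. Finally, $D_h(x^\star,0)\lesssim N^{p+1}$.
\end{proof}

\section{The Rate Is Exact}\label{sec:tight}

In this section we show that no step size and no regular momentum schedule improves Theorem~\ref{thm:upper}, even when $\psi=0$.

\begin{thm}\label{thm:tight}
Let $p\in(3/2,2)$ and $\gamma\ge1$. For every $N\ge1$, every $L>0$ and all $\gamma$-regular weights, there exist
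\begin{enumerate}[label=(\roman*)]
\item a Legendre function $h$ on $\R^n$, where $n\le4N$, with $\alpha(h)\ge\alpha_p$,
\item a differentiable convex function $f$, with $Lh-f$ convex and with a minimizer $x^\star\ne0$,
\end{enumerate}
such that Algorithm~\ref{alg} started at $x_0=0$ satisfies
\[
f(x_N)-f(x^\star)\gtrsim\frac{L\,D_h(x^\star,x_0)}{N^{2(p-1)}}.
\]
\end{thm}

\subsection*{A Building Block}

We need a function that behaves like $\norm v_2^p$ in one region and like $\norm v_2^q$ in another, without any loss in the symmetry coefficient. For $t\in\R$ and a vector $v$ of any dimension, let
\begin{equation}\label{eq:G}
G(t,v)=\max_{0\le b\le1}\Big\{\frac{b^{2-p}}p\norm v_2^p-bt-\frac{b^2}2\Big\}.
\end{equation}
The weight $b^{2-p}$ is suggested by the interpolation of a Banach lattice with a Hilbert space \cite{Pis}.

\begin{lem}\label{lem:G}
Let $p\in(3/2,2)$ and $s=(p-1)/(2-p)$.
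\begin{enumerate}[label=(\roman*)]
\item $G$ is convex and differentiable, and $\Phi(t,v)=G(t,v)+st^2/2$ is $\alpha_p$-symmetric.
\item $G(t,v)\ge\norm v_2^p/p-t-1/2$, with equality if $t\le-1$. The function $G(\cdot,0)$ vanishes on $[0,\infty)$ and has a $1$-Lipschitz derivative.
\item For each $\lambda\in(0,1]$ there is a $C^2$ function $\Theta_\lambda(t,v)$, even in $v$ and zero at $v=0$, that equals $G$ on a neighborhood of $\{t=10,\ \norm v_2\le\lambda^{1/q}\}$. Its second derivative in any direction $(\tau,w)$ has modulus $\lesssim\tau^2+\lambda^{1-2/q}\norm w_2^2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The expression in \eqref{eq:G} is convex in $(t,v)$ and strictly concave in $b$. Hence $G$ is convex and differentiable, with gradient $(-b,\,b^{2-p}\norm v_2^{p-2}v)$, where $b$ is the maximizer. We first restrict $b$ to $[\beta,1]$ for some $\beta>0$. The maximizer, the value and the gradient all converge as $\beta\downarrow0$, so it suffices to treat this case.

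Let $X=(t,v)$ and $X'=(t',v')$ have maximizers $b$ and $b'$. Put $r=b^{1-p}\norm v_2^p$ and $r'=b'^{\,1-p}\norm{v'}_2^p$, and let $\hat b=b'-b$, $\hat r=r'-r$, $\hat t=t'-t$. By optimality,
\[
\delta:=\big(\tfrac{2-p}pr-t-b\big)(b-b')\ge0,\qquad
\delta':=\big(\tfrac{2-p}pr'-t'-b'\big)(b'-b)\ge0.
\]
Adding these two expressions gives
\begin{equation}\label{eq:deltas}
\hat r\hat b/q=s\big(\delta+\delta'+\hat t\hat b+\hat b^2\big).
\end{equation}
Let $u=(b'b^{1-p})^{1/p}v$, $u'=(bb'^{\,1-p})^{1/p}v'$ and $\zeta=b^{2-p}\norm v_2^{p-2}\ip v{v'}$. Direct substitution shows that
\[
D_p(u',u)=\frac{r'b}p+\frac{rb'}q-\zeta,\qquad
D_G(X',X)=\frac{r'b'}p+\frac{rb}q-\zeta-\hat bt'-\frac{b'^2-b^2}2.
\]
Since $1/p-1/q=(2-p)/p$, the difference $D_G(X',X)-D_p(u',u)$ equals $\delta'+\hat r\hat b/q+\hat b^2/2$. By \eqref{eq:deltas},
\[
D_\Phi(X',X)=D_p(u',u)+\big[(1+s)\delta'+s\delta\big]+\tfrac12\big[s(\hat b+\hat t)^2+(1+s)\hat b^2\big].
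\]
Exchanging $X$ and $X'$ exchanges $u$ with $u'$ and $\delta$ with $\delta'$, and leaves the last bracket unchanged. The three terms are therefore at least $\alpha_p$, $s/(1+s)=p-1$ and $1$ times their exchanged versions, respectively. Here we used Proposition~\ref{prp:NG}(ii). Since $\alpha_p\le p-1$, the claim follows.

(ii) The choice $b=1$ gives the inequality, and it is optimal when $t\le-1$. The function $G(\cdot,0)$ is a one-sided Huber function.

(iii) Let $7\le t\le13$ and $\norm v_2\le3$. Then the constraint $b\le1$ is inactive. Substituting $b=\eta\norm v_2^q$ gives
\[
G(t,v)=\norm v_2^q\,\Gamma(t,\norm v_2^q),\qquad
\Gamma(t,\xi)=\max_{\eta>0}\big\{\eta^{2-p}/p-\eta t-\xi\eta^2/2\big\}.
\]
By the implicit function theorem, $\Gamma$ is smooth for $t>0$ and $\xi\ge0$. Since $q>2$, the function $G$ is $C^2$ on this region, with $\norm{\partial_t^i\partial_v^jG}\lesssim\norm v_2^{q-j}$ for $i+j\le2$.

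Fix a smooth function $\chi$ that equals $1$ on $[-2,2]$ and is supported in $(-3,3)$. Let
\[
\Theta_\lambda(t,v)=\chi(t-10)\,\chi(\lambda^{-1/q}\norm v_2)\,G(t,v).
\]
Then $\norm{\partial_t^i\partial_v^j\Theta_\lambda}\lesssim\lambda^{1-j/q}$ for $i+j\le2$, which implies the stated bound.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:tight}}

The iterates depend on the weights and on $f$ only through $\theta_k$ and $a_kf$. After rescaling, it therefore suffices to find a constant $L_0=L_0(p,\gamma)$ and, for arbitrary regular weights, an instance with $L_0h-f$ convex and
\[
f(x_N)-f(x^\star)\gtrsim D_h(x^\star,0)/N^{2p-2}.
\]

Suppose first that $A_N\lesssim N^{2p-2}$. Let $h(x)=x^2/2$ on $\R$, and let $f$ be the $1$-smooth Huber function with minimizer $1$ and slope $\rho=1/(2\max\{A_N,1\})$. All iterates stay in $[0,1/2]$, so the error is at least $\rho/4$ and we are done.

For larger steps, we prescribe a trajectory in which each step eventually uses a new coordinate. We then construct $f$ and $h$ so that the method follows this trajectory.

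\paragraph{Step 1: The trajectory.}
By \eqref{eq:regular},
\begin{equation}\label{eq:A}
k/i\le A_k/A_i\le(k/i)^\gamma\quad\text{for }1\le i\le k.
\end{equation}
Let $\nu_j=A_{j+1}(j+1)^{3-2p}$. By \eqref{eq:A}, this sequence increases to infinity.

Let $m\le N$ be a power of two, to be chosen in Step 3. The constants in Steps 1 and 2 do not depend on $m$. The letter $K$ ranges over the powers of two in $[m,N]$, and $K_N$ is the largest of them. We index the coordinates by $\{0\}\cup\{m,\dots,4K_N-1\}$. They are grouped into the blocks
\[
J_{m/2}=\{0\},\qquad J_K=\{K,\dots,2K-1\},\qquad J_{2K_N}=\{2K_N,\dots,4K_N-1\}.
\]
Let $\Omega$ be the diagonal matrix with entries $\omega_0=A_m\nu_m$ and $\omega_j=a_j\nu_j$ for $j\ge m$. With $W_K=A_K^2K^{2-2p}$, we have
\begin{equation}\label{eq:sizes}
a_j\asymp A_K/K,\qquad \nu_j\asymp A_KK^{3-2p},\qquad \omega_j\asymp W_K\qquad\text{for }j\in J_K\cup J_{2K},
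\end{equation}
and $\omega_0\asymp mW_m$. Define
\[
z_k(0)=\min\{A_k/A_m,1\},\qquad z_k(j)=\mathbf 1_{\{j<k\}}\ \ (j\ge m),\qquad
g_k=\begin{cases}-\nu_me_0&\text{if }k<m,\\-\nu_ke_k&\text{if }m\le k\le N.\end{cases}
\]
Then
\begin{equation}\label{eq:mirror}
\Omega z_{k+1}=\Omega z_k-a_kg_k\quad\text{for }k<N.
\end{equation}
Let $x_k$ and $y_k$ be the averages of the $z_k$ prescribed by Algorithm~\ref{alg}, so that $A_{k+1}y_k=\sum_{i<k}a_iz_{i+1}+a_kz_k$. The coordinates of $y_k$ lie in $[0,1]$ and are nondecreasing in $k$. Moreover,
\begin{equation}\label{eq:y}
y_k(j)=(1-A_j/A_{k+1})\,\mathbf 1_{\{j<k\}}\quad\text{for }j\ge m.
\end{equation}

Write $u_k=y_k(0)$. For $K\ge4$, let $\tau_K(x)$ be the mean of $x$ over $J_{K/2}$ minus its mean over $J_{2K}$. We claim that there is a constant $c_1=c_1(\gamma)\in(0,1/2]$ such that
\begin{gather}
u_{m-1}\le1-2c_1,\qquad \tau_K(y_k)\le1-2c_1\quad\text{for all }k,\label{eq:lag}\\
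\ip{g_i}{y_k-y_i}\le-c_1\nu_m(k-i)/N\quad\text{for }m-1\le i<k\le N.\label{eq:pass}
\end{gather}
If $m=1$, then $u_{m-1}=0$. If $m\ge2$, then $z_i(0)\le1/2$ for $i\le m/2$. Hence $u_k\le1-A_{m/2}/(2A_{8m+1})$ for $k\le8m$. Together with \eqref{eq:A} and \eqref{eq:y}, this shows that $u_{m-1}$, and the mean of $y_k$ over $J_{K/2}$ for $k\le8K$, are bounded away from $1$. For $k>8K$, the entries of $y_k$ on $J_{2K}$ are at least $1/2$. This proves \eqref{eq:lag}.

For $i\ge m$, inequality \eqref{eq:pass} follows from $y_i(i)=0$ and $y_k(i)\ge(k-i)/(2N)$. For $i=m-1$, note that $A_{k+1}(1-u_k)\le A_m(1-u_{m-1})$ when $k\ge m$. Therefore
\[
u_k-u_{m-1}\ge2c_1(1-A_m/A_{k+1})\ge c_1(k-i)/N.
\]

\paragraph{Step 2: A stronger norm.}
Let $\ell\in\{2,4,\dots,K\}$ be a power of two, and split $J_K$ into consecutive intervals of length $\ell$. Consider the vectors supported on $J_K$ whose entries are, on each interval, an affine function of $A_j$. Let $\Pi_{K,\ell}$ be the Euclidean projection onto this subspace. The subspaces decrease with $\ell$, and $\Pi_{K,2}$ is the restriction to $J_K$. For $4\le\ell\le K$, put
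\[
P_{K,\ell}=\Pi_{K,\ell/2}-\Pi_{K,\ell},\qquad\lambda=\ell/K.
\]
The $P_{K,\ell}$ are mutually orthogonal projections, and $P_{K,\ell}x=0$ if $x$ is constant on $J_K$. We have
\begin{equation}\label{eq:proj}
\norm{P_{K,\ell}z_k}_2\le\ell^{1/2},\qquad
\norm{P_{K,\ell}y_k}_2\lesssim\lambda\ell^{1/2},\qquad
\norm{\Pi_{K,\ell}e_j}_2^2\lesssim1/\ell.
\end{equation}
Indeed, $z_k$ and $y_k$ are affine in $A_j$ on every interval except possibly the one containing $k$. On that interval, the entries of $z_k$ are at most $1$, and those of $y_k$ are $\lesssim\lambda$ by \eqref{eq:A} and \eqref{eq:y}. For the third bound, the nodes $A_j$ have comparable spacings by \eqref{eq:sizes}. An affine function on $\ell$ such nodes has modulus at least half of its maximum at $\gtrsim\ell$ of them.

Let $\sigma=p-3/2>0$, and define $M$ by
\[
\norm x_M^2=\norm x_\Omega^2+\sum_{K,\ell}\kappa_{K,\ell}\norm{P_{K,\ell}x}_2^2,\qquad
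\kappa_{K,\ell}=\ell^{-\sigma}\lambda^{2p-4}W_K.
\]
For $j\in J_K$ with $K\ge4$, write $e_j=\Pi_{K,K}e_j+\sum_\ell P_{K,\ell}e_j$. The Cauchy--Schwarz inequality and \eqref{eq:proj} give
\[
\norm{e_j}_{M^{-1}}^2\lesssim\frac1{KW_K}+\sum_\ell\frac1{\ell\kappa_{K,\ell}}
=\frac1{W_K}\Big(\frac1K+K^{2p-4}\sum_\ell\ell^{-\sigma}\Big)\lesssim\frac{K^{2p-4}}{W_K}\asymp\nu_j^{-2}.
\]
The sum over $\ell$ is bounded because $p>3/2$. For $K\le2$, the same bound follows from $M\succeq\Omega$. Also, $\nu_m^2\norm{e_0}_{M^{-1}}^2\le\nu_m/A_m\lesssim1$. Hence there is a constant $B=B(p,\gamma)\ge1$ such that $\norm{g_k}_{M^{-1}}^2\le B$ for all $k\le N$.

\paragraph{Step 3: The objective.}
Let $m$ be the smallest power of two with $\nu_m\ge6BN/c_1$. If $m>N$, then $A_N\lesssim N^{2p-2}$, and this case has already been treated. So assume that $m\le N$. Then $\nu_K\ge K$ for all $K$, and thus
\begin{equation}\label{eq:large}
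W_K\gtrsim K^{2p-2}.
\end{equation}
Define the function values
\[
f_k=2B(2N-k)\quad(m-1\le k\le N),\qquad f_k=f_{m-1}+\nu_m(u_{m-1}-u_k)\quad(k<m-1),
\]
and the point $x^\star$ with coordinates
\[
x^\star(0)=u_{m-1}+\frac{6BN}{\nu_m},\qquad x^\star(j)=\frac{6BN}{\nu_K}\quad(j\in J_K),\qquad x^\star(j)=0\quad(j\in J_{2K_N}).
\]

We verify \eqref{eq:interp} for the triples $(y_k,g_k,f_k)$, $0\le k\le N$, together with $(x^\star,0,0)$. The last term of \eqref{eq:interp} is at most $2B$. Let $l_i=f_i+\ip{g_i}{\cdot-y_i}$. The functions $l_0,\dots,l_{m-1}$ coincide, so \eqref{eq:interp} holds with equality when $i,k<m$. The remaining cases are as follows.
\begin{itemize}
\item If $i\ge m$ and $k<i$, then $l_i(y_k)=f_i\le f_k-2B$.
\item If $m-1\le i<k$, then \eqref{eq:pass} gives $l_i(y_k)\le f_i-6B(k-i)\le f_k-2B$.
\item If $i\ge m-1$, then $l_i(x^\star)\le4BN-6BN\le-2B$.
\item For all $k$, we have $0\le f_k-2B$.
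\end{itemize}
Let $f$ be the function given by Lemma~\ref{lem:interp}. It is minimized at $x^\star$, with value $0$. Since $x_N(N)=y_N(N)=0$,
\begin{equation}\label{eq:gap}
f(x_N)-f(x^\star)\ge l_N(x_N)=2BN.
\end{equation}
If $m\ge2$, then $\nu_m\lesssim N$ by the minimality of $m$, so that $\omega_0\asymp\nu_m^2m^{2p-3}\lesssim N^{2p-1}$. If $m=1$, then $u_{m-1}=0$. In both cases,
\begin{equation}\label{eq:radius}
\norm{x^\star}_\Omega^2\lesssim N^{2p-1}+\sum_KKW_K\frac{N^2}{\nu_K^2}\lesssim N^{2p-1}+N^2\sum_KK^{2p-3}\lesssim N^{2p-1}.
\end{equation}

\paragraph{Step 4: The reference function.}
Let $Q$ be the convex hull of $y_0,\dots,y_N$ and $x^\star$. For $4\le\ell\le K$, define
\[
t_K(x)=10+\frac{12}{c_1}(\tau_K(x)-1),\qquad V_{K,\ell}=\lambda^{1/q}\ell^{-1/2}P_{K,\ell}.
\]
The entries of $x^\star$ lie in $[0,1-c_1]$. By \eqref{eq:lag}, \eqref{eq:sizes} and the Cauchy--Schwarz inequality,
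\begin{equation}\label{eq:clock}
t_K\le-2\ \text{ on }Q,\qquad t_K(z_k)=10\ \text{ for }k\in J_K,\qquad \sum_{K\ge4}KW_K\,\tau_K(d)^2\lesssim\norm d_\Omega^2.
\end{equation}
Let $\Psi_\lambda(t,v)=G(t,v)-G(t,0)-\Theta_\lambda(t,v)$. For a small $\varepsilon>0$, set
\[
h(x)=\frac12\norm x_\Omega^2+\varepsilon\sum_{K,\ell}\ell^{-\sigma}KW_K\,\Psi_\lambda\big(t_K(x),V_{K,\ell}x\big).
\]
Write $h=h_1+h_2$, where
\[
h_1(x)=\varepsilon\sum_{K,\ell}\ell^{-\sigma}KW_K\,\Phi\big(t_K(x),V_{K,\ell}x\big).
\]
By Lemma~\ref{lem:G}(i), the function $h_1$ is convex and $\alpha_p$-symmetric.

The function $h_2$ differs from $\frac12\norm\cdot_\Omega^2$ by the corresponding sum of the terms $-st^2/2-G(t,0)-\Theta_\lambda(t,v)$. Note that
\begin{equation}\label{eq:V}
K\norm{V_{K,\ell}d}_2^2=\lambda^{2/q-1}\norm{P_{K,\ell}d}_2^2.
\end{equation}
Hence Lemma~\ref{lem:G}(ii)--(iii) and \eqref{eq:clock} give
\[
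\big|D_{h_2}(x+d,x)-\tfrac12\norm d_\Omega^2\big|\lesssim\varepsilon\sum_{K,\ell}\ell^{-\sigma}W_K\big(K\tau_K(d)^2+\norm{P_{K,\ell}d}_2^2\big)\lesssim\varepsilon\norm d_\Omega^2.
\]
Since $\alpha_p<1$, we can fix $\varepsilon=\varepsilon(p,\gamma)$ so small that $h_2$ is $\alpha_p$-symmetric and $D_{h_2}(x+d,x)\ge\frac14\norm d_\Omega^2$. Then $h$ is Legendre and $\alpha(h)\ge\alpha_p$.

The function $\Psi_\lambda$ and its gradient vanish at $v=0$. They also vanish when $t=10$ and $\norm v_2\le\lambda^{1/q}$. At $z_k$, the first case applies if $k\notin J_K$. The second applies if $k\in J_K$, by \eqref{eq:proj} and \eqref{eq:clock}. Therefore
\[
\nabla h(z_k)=\Omega z_k\quad\text{for all }k\le N.
\]
By \eqref{eq:mirror} and induction, Algorithm~\ref{alg} applied to $f$ and $h$ produces the trajectory of Step 1. Since $V_{K,\ell}x^\star=0$, we also have $D_h(x^\star,0)=\frac12\norm{x^\star}_\Omega^2$. Thus \eqref{eq:gap} and \eqref{eq:radius} give the required lower bound on the error.

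\paragraph{Step 5: Relative smoothness.}
Fix $x$ and $d$. Let $\bar y\in Q$ attain the distance $r=\norm{x-\bar y}_M$ from $x$ to $Q$. By Lemma~\ref{lem:G}(ii) and the bound on $h_2$,
\begin{equation}\label{eq:curv}
\underline\Delta h(x;d)\ge\frac12\norm d_\Omega^2+\varepsilon(p-1)\sum_{K,\ell\,:\,t_K(x)\le-1}\ell^{-\sigma}KW_K\norm{V_{K,\ell}x}_2^{p-2}\norm{V_{K,\ell}d}_2^2.
\end{equation}
A term with $V_{K,\ell}x=0$ is read as $+\infty$ if $V_{K,\ell}d\ne0$, and as $0$ otherwise.

Suppose that $t_K(x)\le-1$. By \eqref{eq:large},
\[
\kappa_{K,\ell}\lambda^2\ell=\ell^{2p-1-\sigma}K^{2-2p}W_K\gtrsim1.
\]
Together with \eqref{eq:proj}, this gives
\[
\norm{P_{K,\ell}x}_2\le\norm{P_{K,\ell}\bar y}_2+r\kappa_{K,\ell}^{-1/2}\lesssim\lambda\ell^{1/2}(1+r).
\]
In other words, $\norm{V_{K,\ell}x}_2\lesssim\lambda^{1+1/q}(1+r)$. Now use \eqref{eq:V} and the identity
\[
(1+1/q)(p-2)+2/q-1=2p-4.
\]
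They show that the corresponding term in \eqref{eq:curv} is $\gtrsim\kappa_{K,\ell}\norm{P_{K,\ell}d}_2^2/(1+r)$.

Suppose instead that $t_K(x)>-1$. Then \eqref{eq:clock} and \eqref{eq:large} give
\[
r\gtrsim(KW_K)^{1/2}\gtrsim K^{p-1/2}\ge K\ge\lambda^{2p-4}.
\]
Hence $\kappa_{K,\ell}/(1+r)\lesssim W_K$. The sum of $\kappa_{K,\ell}\norm{P_{K,\ell}d}_2^2/(1+r)$ over all such pairs $(K,\ell)$ is therefore $\lesssim\norm d_\Omega^2$.

Combining the two cases with Lemma~\ref{lem:interp}, we obtain
\[
\overline\Delta f(x;d)\lesssim\frac{\norm d_M^2}{1+r}\lesssim\underline\Delta h(x;d).
\]
By Schwarz's theorem, $L_0h-f$ is convex for some $L_0=L_0(p,\gamma)$. \qed

\medskip
We conclude by combining the two bounds. Let $e_N(\alpha)$ be the infimum, over all $\gamma$-regular weights, of the worst-case value of
\[
\frac{F(x_N)-F(x^\star)}{D_h(x^\star,x_0)}
\]
for Algorithm~\ref{alg}. The worst case is taken over all dimensions and all problems with $L=1$ and $\alpha(h)\ge\alpha$.

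\begin{cor}
Let $\gamma\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha_\star<\alpha<1$ and $p\in(3/2,2)$ solves $\alpha(|\cdot|^p)=\alpha$, then $e_N(\alpha)\asymp N^{-2(p-1)}$.
\item If $0<\alpha\le\alpha_\star$, then $\inf_NN^{1+\delta}e_N(\alpha)>0$ for every $\delta>0$.
\end{enumerate}
\end{cor}
\begin{proof}
The weights $a_k=\eta(k+1)$ are $\gamma$-regular, so (i) follows from Theorems~\ref{thm:upper} and~\ref{thm:tight}. For (ii), note that $e_N(\alpha)\ge e_N(\alpha_p)$ for every $p\in(3/2,2)$, and take $p$ close to $3/2$.
\end{proof}

\end{document}
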